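\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\gap}{\mathrm{gap}}

\title{Instance Based Lower Bounds for\\ Relaxations of Profile Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a profile of length $n$ with $k$ distinct frequencies, an algorithm of Anari, Charikar, Shiragur and Sidford rounds a convex relaxation to obtain an $\exp(-O(k\log n))$-approximate profile maximum likelihood (PML) distribution. We show that this guarantee is tight in the worst case for $3\le k\le n^{1/3-\delta}$ and any fixed $\delta>0$. On our profiles, every nearly optimal solution of the relaxation loses a factor $\exp(\Omega(k\log n))$ in likelihood, under any rounding that alters at most $kn^{\delta/2}$ symbols and nearly preserves the total probability. The Bethe and Sinkhorn approximations to PML lose as much. For the same roundings, we extend the bound to two classes of deterministic methods with unrestricted running time: those that commute with doubling the profile, and those whose fitted counts are stable when one symbol is added. All the bounds are unconditional. They come from a phase transition in the exact PML, which occurs already with three distinct frequencies.
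\end{abstract}

\section{Introduction}

We study how well convex relaxations approximate \emph{profile maximum likelihood} (PML). The profile of a sample is the multiset of its symbol frequencies, and a PML distribution is one under which this multiset is most probable \cite{OSVZ04}. Plugging in such a distribution gives sample optimal estimates of many symmetric properties over a range of accuracies \cite{ADOS17}, which makes its computation an important problem.

The polynomial time algorithms of \cite{CSS19,ACSS21,ACSS20,CJSS22} all solve the same convex program and then round its solution. Anari, Charikar, Shiragur and Sidford \cite{ACSS20} obtained the approximation ratio $\exp(-O(k\log n))$ in this way, where $n$ is the sample size and $k$ is the number of distinct frequencies. Their analysis pays this factor once for the relaxation and once for the rounding. It leaves open whether the output is ever this poor. An objective can misjudge every likelihood by a large factor and still have the right maximizer, so a sharper analysis, a better rounding or a modified relaxation might remove the $\log n$.

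In this paper we show that, for $3\le k\le n^{1/3-\delta}$, the relaxation can have the wrong maximizer by the full factor $\exp(\Omega(k\log n))$. Rounding cannot repair the error by altering a small polynomial number of symbols per frequency. We then prove the same bound for all deterministic methods that have either of two features common among convex programs. The first is homogeneity, which is the source of the sparse solutions in \cite{ACSS20}. The second is stability under small changes to the input.

These results concern worst case profiles and the stated classes of methods. They are not hardness results for arbitrary polynomial time algorithms.

\paragraph{Notation and basic definitions:}
Logarithms are natural, and $[1,k]$ and $[0,k]$ denote sets of integers when used as index sets. A profile $\phi$ has distinct positive frequencies $m_1,\dots,m_k$, and $\phi_j$ symbols have frequency $m_j$. Its length is $n=\sum_jm_j\phi_j$, and we put $m_0=0$. The domain $\D$ is any finite set large enough to hold the observed symbols. Let $\Sigma_\phi$ be the set of maps $\sigma:\D\to[0,k]$ with $|\sigma^{-1}(j)|=\phi_j$ for all $j\ge1$. The probability of $\phi$ under a distribution $p$ is
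\[
\bbP(p,\phi)=C_\phi\sum_{\sigma\in\Sigma_\phi}\prod_{x\in\D}p_x^{m_{\sigma(x)}},
\qquad C_\phi=\frac{n!}{\prod_j(m_j!)^{\phi_j}} .
\]
We write $\loss(p,\phi)=\log\max_{p'}\bbP(p',\phi)-\log\bbP(p,\phi)$. The guarantee of \cite{ACSS20} is a loss of $O(k\log n)$.

A \emph{histogram} $H$ is a nonzero, finitely supported, nonnegative measure on $(0,\infty)$. Its mass at $r$ is the number of symbols with probability $r$, and it may be fractional. A nonnegative vector $q$ has the histogram $H_q$, with one unit of mass at each positive entry. We write $\|H-H'\|$ for the sum of the absolute differences of the masses.

For $x\ge0$ and $y>0$ let $d(x,y)=y-x+x\log(x/y)=\int_y^x(x-u)\,du/u$. This function is jointly convex and $1$-homogeneous. Moreover $d(0,y)=y$, and for $x>0$,
\begin{equation}\label{eq:d}
\frac{(x-y)^2}{2\max(x,y)}\le d(x,y)\le\frac{(x-y)^2}{2\min(x,y)} .
\end{equation}

\paragraph{Paper organization:}
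Section~\ref{sec:results} contains the three lower bounds, and Section~\ref{sec:convex} recalls the convex program. Section~\ref{sec:main} constructs the profiles and proves the first bound. Section~\ref{sec:general} proves the other two. The supporting estimates are proved in the appendices.

\section{Results}\label{sec:results}

Throughout, $k\ge3$ and $\bar n\ge C_0k^3$, where $C_0$ is a sufficiently large absolute constant. Let $\Phi(k,\bar n)$ be the set of profiles with at most $k$ distinct frequencies and length at most $\bar n$. We fix
\[
L=\log(\bar n/k^3),\qquad \Gamma=k\,(\bar n/k^3)^{1/6},\qquad c=10^{-4}.
\]
If $k\le\bar n^{1/3-\delta}$, then $L\ge3\delta\log\bar n$ and $\Gamma\ge k\bar n^{\delta/2}$. We have not optimized the constants. Our bounds allow the following postprocessing.

\begin{defn}[Rounding]
For a profile of length $n$, a distribution $p$ is a \emph{$\Gamma$-rounding} of a histogram $H$ if $p=q/\|q\|_1$ for a nonnegative vector $q$ with $\|H_q-H\|\le\Gamma$ and $|\|q\|_1-1|\le n^{-1/2}$.
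\end{defn}

\paragraph{The convex relaxation:}
A feasible solution $S$ of the convex program has a histogram $H_S$. Let $\gap(S)$ be the amount by which its logarithmic objective falls short of the optimum over all discretizations. Section~\ref{sec:convex} gives the definitions.

\begin{theorem}[Near optimal solutions]\label{thm:relax}
There is a profile $\phi\in\Phi(k,\bar n)$ with the following properties. The convex program has an integral solution of gap $O(k)$. For every feasible $S$ with $\gap(S)\le ckL$, every $\Gamma$-rounding $p$ of $H_S$ satisfies $\loss(p,\phi)\ge ckL$.
\end{theorem}

\begin{cor}\label{cor:algs}
On this profile, the output of the algorithm of \cite[Theorem 2.1]{ACSS20} has loss at least $ckL$. So does every maximizer of the Bethe or the Sinkhorn approximation to the PML objective.
\end{cor}

For fixed $\delta>0$ and $3\le k\le\bar n^{1/3-\delta}$, the worst case loss of that algorithm on $\Phi(k,\bar n)$ is therefore $\Theta(k\log\bar n)$. With just three distinct frequencies, its output can be polynomially less likely than the PML. With no restriction on the number of frequencies we obtain the lower bound $\Omega(\bar n^{1/3})$, and we make no claim of tightness in that range.

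\paragraph{Homogeneous methods:}
A \emph{rule} is an arbitrary deterministic map $\phi\mapsto H_\phi$ from profiles to histograms. Let $2\phi$ be the profile with the same frequencies as $\phi$ and twice as many symbols at each. Let $H^{(2)}$ be obtained from $H$ by splitting every symbol into two of half the probability. A rule is \emph{homogeneous} if $H_{2\phi}=H_\phi^{(2)}$. The convex program has this symmetry when its probability values are halved as well. So does any rule that fits a Poisson mixture using only the proportions $\phi_j/\sum_i\phi_i$.

\begin{theorem}[Homogeneous rules]\label{thm:hom}
There is a profile $\phi$, with $\phi,2\phi\in\Phi(k,\bar n)$, such that the following holds for every histogram $H$. Either every $\Gamma$-rounding of $H$ has loss at least $ckL$ on $\phi$, or every $\Gamma$-rounding of $H^{(2)}$ has loss at least $ckL$ on $2\phi$.
\end{theorem}

Thus no other homogeneous objective escapes the bound, whether it is convex or not.

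\paragraph{Stable methods:}
One might try to escape by adding a regularizer that is not homogeneous. Our last bound applies whenever the resulting rule reacts smoothly to its input. On a profile $\phi$ of length $n$, define the \emph{fitted counts} of a rule by
\[
\widehat\phi_j=\int e^{-nr}\frac{(nr)^{m_j}}{m_j!}\,dH_\phi(r).
\]
Call the rule \emph{$\eta$-stable} if
\begin{equation}\label{eq:stable}
\sum_j\phi_j\log^2\big(\widehat{\phi'}_j/\widehat\phi_j\big)\le\eta
\end{equation}
whenever $\phi,\phi'\in\Phi(k,\bar n)$ and $\phi'$ is obtained from $\phi$ by increasing one $\phi_j$ by one. When the fit is close, the $j$th term is roughly the squared change in the fitted count, in units of the standard deviation $\sqrt{\phi_j}$. For comparison, the Poisson nonparametric maximum likelihood estimator (NPMLE) satisfies \eqref{eq:stable} with $\eta=1$ whenever it exists (Appendix~\ref{app:npmle}).

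\begin{theorem}[Stable rules]\label{thm:stable}
For every $cL$-stable rule there is a profile $\phi\in\Phi(k,\bar n)$ on which every $\Gamma$-rounding of $H_\phi$ has loss at least $ckL$.
\end{theorem}

In particular, the exact PML is not $cL$-stable. Already for $k=3$, one additional symbol can make the left side of \eqref{eq:stable} as large as $\Omega(\log\bar n)$.

\subsection{Related work}

Vontobel \cite{Von12,Von14} proposed the Bethe and Sinkhorn approximations to PML. Charikar, Shiragur and Sidford \cite{CSS19} introduced the convex program and obtained loss $\widetilde O(n^{2/3})$. This was reduced to $O(\sqrt n\log n)$ in \cite{ACSS21} and to $O(k\log n)$ in \cite{ACSS20}. Later, \cite{CJSS22} gave a faster rounding with the same guarantee, and a better guarantee against distributions confined to a coarse grid. The relation between PML and the NPMLE is discussed in \cite[Appendix D]{HNSW25}.

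The closest earlier lower bound we know is in \cite{ACSS21}. It exhibits $N\times N$ matrices of nonnegative rank $k$ whose permanent exceeds the Bethe permanent by $\exp(\Omega(k\log(N/k)))$. That result compares two values at one matrix, and does not show that maximizing the approximation selects a poor distribution. Han \cite{Han21} proved statistical lower bounds for plug-in estimators, including the exact PML. Those bounds concern estimation error, whereas ours concern likelihood.

We use several classical ideas. Our function $G$ is the gradient function of mixture likelihood theory \cite{Lin83}. Extracting fair coins to bound a point probability is the device behind the Kolmogorov--Rogozin inequality. Ruling out stable algorithms by interpolating between instances with separated solutions follows the overlap gap method \cite{Gam21}.

\subsection{Overview of techniques}

After a suitable reweighting, each symbol chooses one of the observed frequencies independently. The likelihood is then the probability that each frequency is chosen exactly the right number of times. This probability has a large deviation factor, which the relaxation captures. It also has a factor of about $V^{-1/2}$ for each independent fluctuation of variance $V$, which the relaxation ignores. We need two distributions that nearly agree in the first factor and differ polynomially in the second.

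We use three frequencies $A<B<C$ and a large parameter $X$. About $X^{14}$ symbols lie at $A$, and they spill about $U\approx X^6$ observations onto $B$. The profile has $U+T$ observations at $B$, where $T=\tau\sqrt{U\log X}$. There are two ways to explain the excess.

One is to place $T$ symbols at $B$. This fits the counts, so the relaxation prefers it. However, these symbols spill about $X$ observations onto $C$, which the symbols at $A$ are too far away to reach. The new fluctuation costs a factor $X^{-1/2}$. The other is to treat the excess as noise, at a cost of $X^{-\tau^2/2}$. The PML switches between the two explanations near $\tau=1$, and a compromise pays for both.

We place $\lfloor k/3\rfloor$ such blocks side by side. Taking $\tau=1/2$ defeats the relaxation. Doubling the profile multiplies $\tau$ by $\sqrt2$, which defeats homogeneous rules. For a stable rule, a fixed point argument finds one profile on which the rule compromises or chooses wrongly in most blocks at once. The main work is to bound the likelihood of \emph{every} distribution in terms of its fitted counts at the frequencies $B$.

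\section{The Convex Relaxation}\label{sec:convex}

Let $r_1,\dots,r_\ell\in(0,1]$ be probability values. Let $S$ be a nonnegative matrix with rows $[1,\ell]$, columns $[0,k]$ and row sums $t_i$. It is \emph{feasible} if $\sum_iS_{ij}=\phi_j$ for all $j\ge1$ and its total probability $\kappa(S)=\sum_ir_it_i$ is at most $1$. The program of \cite{CSS19,ACSS21,ACSS20} maximizes
\[
\log g(S)=\sum_{i,j}S_{ij}\log\frac{t_i\,r_i^{m_j}}{S_{ij}} .
\]
The histogram $H_S$ has mass $t_i$ at $r_i$. Let $g^*$ be the supremum of $g(S)$ over all finite lists of probability values and all feasible $S$, and put $\gap(S)=\log g^*-\log g(S)$.

The contribution of each row to $\log g$ is concave and $1$-homogeneous \cite[Appendix A.1]{ACSS20}. Hence splitting a row into proportional parts leaves $g$ unchanged, and merging rows with the same probability value does not decrease it.

To define the Bethe and Sinkhorn approximations, fix $\sigma\in\Sigma_\phi$. Up to terms independent of $p$, their logarithms are
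\begin{equation}\label{eq:bethe}
\max_Q\ \sum_{x,y\in\D}\Big[Q_{xy}\log\frac{p_x^{m_{\sigma(y)}}}{Q_{xy}}+\gamma(1-Q_{xy})\log(1-Q_{xy})\Big],
\end{equation}
with $\gamma=1$ and $\gamma=0$ respectively. Here $Q$ ranges over the doubly stochastic matrices. Both objectives are concave on this set; for $\gamma=1$ this is a theorem of Vontobel \cite{Von13}.

\section{Construction and Proof of Theorem~\ref{thm:relax}}\label{sec:main}

Here we construct the profiles, bound the loss of an arbitrary distribution on them, and apply the bound to the convex program. Put
\[
h=\lfloor k/3\rfloor,\qquad b=\big\lfloor\sqrt{L/15}\big\rfloor,\qquad X=e^{b^2}.
\]
Taking $C_0$ large makes $b$ large. All asymptotic notation from now on refers to $b\to\infty$, and is uniform in $h$ and in every other choice. We have
\begin{equation}\label{eq:consts}
cL\le b^2/100,\qquad ckL\le b^2h/100,\qquad \Gamma=hX^{5/2+o(1)}.
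\end{equation}

\paragraph{Frequencies and weights:}
There are $3h$ frequencies $m_j=\mu_j^2$, arranged in $h$ blocks. Block $\beta\in[1,h]$ has three indices $A,B,C$, with
\[
\mu_A=b^2(h+\beta),\qquad\mu_B=\mu_A+2b,\qquad\mu_C=\mu_A+3b .
\]
We omit $\beta$ when the block is clear. A symbol of probability $r$ is said to have \emph{location} $s=\sqrt{nr}$. For $j\ge1$ let
\[
I_j=[\mu_j-\tfrac14,\mu_j+\tfrac14],\qquad K_j(s)=(s^2/m_j)^{m_j}e^{m_j-s^2},
\]
and let $K_0(s)=e^{-s^2}$. The next lemma rescales these Poisson likelihoods so that their sum has a peak of height exactly one in every $I_j$. Its proof is in Appendix~\ref{app:weights}.

\begin{lemma}\label{lem:weights}
There are numbers $z_j\in[1/2,1]$ and points $\theta_j\in I_j$ such that the functions $a_0=K_0$, $a_j=z_jK_j$ and $G=\sum_{j\ge0}a_j$ have the following properties.
\begin{enumerate}
\item $G\le1$ on $[0,\infty)$. For $j\ge1$, $G(\theta_j)=1$ and $a_j\ge1/2$ on $I_j$.
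\item Outside $\bigcup_jI_j$ we have $\sum_{j\ge1}a_j\le20(1-G)$.
\item Let $i\ne j$ lie in one block. On $I_i$, the function $a_j$ is $X^{-8+o(1)}$, $X^{-2+o(1)}$ or $X^{-18+o(1)}$, according as $\{i,j\}$ is $\{A,B\}$, $\{B,C\}$ or $\{A,C\}$. The functions with indices outside the block, including $a_0$, sum to at most $X^{-100}$ on $I_i$.
\item In each block let $\rho=a_B(\theta_A)/a_A(\theta_A)=X^{-8+o(1)}$. Then $|a_B-\rho a_A|\le X^{-8+o(1)}\sqrt{1-G}$ on $I_A$.
\end{enumerate}
\end{lemma}

\begin{defn}
A profile on these frequencies is \emph{admissible} if in every block $\beta$,
\[
\phi_A=M_\beta,\qquad\phi_B=U+T_\beta,\qquad\phi_C=W,
\]
where the parameters are integers with
\[
X^6\le U\le4X^6,\qquad X^{3/2}\le W\le4X^{3/2},\qquad|M_\beta-U/\rho_\beta|\le2,\qquad0\le T_\beta\le2b\sqrt U.
\]
For $T=(T_1,\dots,T_h)$, let $\phi(T)$ be the admissible profile with $U=\lceil X^6\rceil$, $W=\lceil X^{3/2}\rceil$ and $M_\beta=\lceil U/\rho_\beta\rceil$.
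\end{defn}

Since $M_\beta=X^{14+o(1)}$, an admissible profile has length $n=h^3X^{14+o(1)}\le k^3X^{15}\le\bar n$. It therefore belongs to $\Phi(k,\bar n)$.

\paragraph{The likelihood:}
Fix an admissible profile. Write $a_j(s)=w_js^{2m_j}e^{-s^2}$, so that $w_0=1$, and let $Z=C_\phi(e/n)^n\prod_{j\ge1}w_j^{-\phi_j}$. For a nonzero vector $q\ge0$ with locations $s_x=\sqrt{nq_x}$, substitution gives
\begin{equation}\label{eq:F}
\bbP\big(q/\|q\|_1,\phi\big)=Z\,e^{d(n,n\|q\|_1)}F(q),
\qquad F(q)=\sum_{\sigma\in\Sigma_\phi}\prod_xa_{\sigma(x)}(s_x).
\end{equation}
For a histogram $H$ let $f_j(H)=\int a_j(\sqrt{nr})\,dH(r)$. In each block we normalize the fitted and the observed excess at $B$ as
\[
\xi_\beta(H)=\frac{f_B(H)-U}{b\sqrt U},\qquad\tau_\beta=\frac{T_\beta}{b\sqrt U}\in[0,2].
\]
The next two lemmas are proved in Appendices~\ref{app:lower} and~\ref{app:upper}. The first evaluates the two explanations of the excess. The second bounds every competitor.

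\begin{lemma}\label{lem:lower}
For every admissible profile,
\[
\log\max_p\bbP(p,\phi)\ge\log Z-3b^2h-\frac{b^2}2\sum_\beta\min\{\tau_\beta^2,1\}-o(b^2h).
\]
Moreover, there is an integral feasible solution $S^\circ$ with $\kappa(S^\circ)=1$ and $\log(C_\phi g(S^\circ))\ge\log Z-O(h)$. Its column $0$ is zero, and its probability values are at least $1/(9n)$.
\end{lemma}

\begin{lemma}\label{lem:upper}
For every admissible profile and every nonzero $q\ge0$, with $\xi_\beta=\xi_\beta(H_q)$,
\[
\log F(q)\le-3b^2h-\frac{b^2}2\sum_\beta\min\big\{(\xi_\beta-\tau_\beta)^2+\mathbf 1[\xi_\beta\ge1/b],\,2\big\}+o(b^2h).
\]
\end{lemma}

The difference between the two bounds in one block is $b^2$ times
\[
\Lambda(\xi,\tau)=\tfrac12\min\big\{(\xi-\tau)^2+\mathbf 1[\xi\ge1/b],\,2\big\}-\tfrac12\min\{\tau^2,1\}.
\]
Call block $\beta$ \emph{bad for $H$} if $\Lambda(\xi,\tau_\beta)\ge1/7$ for every $\xi$ with $|\xi-\xi_\beta(H)|\le1/b$. All three theorems rest on the following criterion.

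\begin{lemma}\label{lem:bad}
If $\phi$ is admissible and at least $h/2$ blocks are bad for $H$, then every $\Gamma$-rounding $p$ of $H$ has $\loss(p,\phi)\ge ckL$.
\end{lemma}
\begin{proof}
Let $p=q/\|q\|_1$ as in the definition of a rounding. By \eqref{eq:d}, $d(n,n\|q\|_1)\le1$. So \eqref{eq:F} and the last two lemmas give
\[
\loss(p,\phi)\ge b^2\sum_\beta\Lambda(\xi_\beta(H_q),\tau_\beta)-o(b^2h).
\]
Every term of the sum is at least $-2/b$. Indeed, $\Lambda\ge0$ when $\xi\ge1/b$, and $(\xi-\tau)^2\ge\tau^2-4/b$ otherwise.

Since $G\le1$, we have $\sum_j|f_j(H_q)-f_j(H)|\le\Gamma=o(h\sqrt U)$. Hence $|\xi_\beta(H_q)-\xi_\beta(H)|\le1/b$ in all but $o(h)$ blocks. The loss is thus at least $(1/14-o(1))b^2h$, which exceeds $ckL$ by \eqref{eq:consts}.
\end{proof}

\paragraph{The relaxation:}
For a nonnegative matrix $S$ whose rows have locations $s_i$ and sums $t_i$, define
\begin{equation}\label{eq:J}
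J(S)=\sum_{i,j}S_{ij}\log\frac{S_{ij}}{t_ia_j(s_i)}
=\sum_{i,j}d\big(S_{ij},t_ia_j(s_i)\big)+\sum_it_i\big(1-G(s_i)\big).
\end{equation}
If column $j$ sums to $\phi_j$ for all $j\ge1$, then substituting $r_i^{m_j}=a_j(s_i)e^{nr_i}/(w_jn^{m_j})$ gives
\begin{equation}\label{eq:g}
\log(C_\phi g(S))=\log Z-n(1-\kappa(S))-J(S).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
Take $\phi=\phi(T)$ with $T_\beta=\lfloor b\sqrt U/2\rfloor$ in every block. For feasible $S$, the convexity and homogeneity of $d$ give $J(S)\ge\sum_{j\ge1}d(\phi_j,f_j(H_S))\ge0$. By \eqref{eq:g} and Lemma~\ref{lem:lower}, $\log(C_\phi g^*)$ lies between $\log Z-O(h)$ and $\log Z$. Therefore $\gap(S^\circ)=O(h)$, and every feasible $S$ satisfies
\begin{equation}\label{eq:gap}
n(1-\kappa(S))+\sum_{j\ge1}d\big(\phi_j,f_j(H_S)\big)\le\gap(S)+O(h).
\end{equation}

Suppose that $\gap(S)\le ckL\le b^2h/100$. By \eqref{eq:d}, a block with $\xi_\beta(H_S)<1/4$ has $d(\phi_B,f_B)\ge(1/32-o(1))b^2$. So at most $h/3$ blocks are of this kind. In every other block, each $\xi$ within $1/b$ of $\xi_\beta(H_S)$ is at least $1/b$, and then $\Lambda(\xi,\tau_\beta)\ge1/2-1/8$. These blocks are bad, and Lemma~\ref{lem:bad} applies.
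\end{proof}

Corollary~\ref{cor:algs} is deduced in Appendix~\ref{app:algs}.

\section{Proofs of Theorems~\ref{thm:hom} and~\ref{thm:stable}}\label{sec:general}

Here we apply Lemma~\ref{lem:bad} without reference to any particular relaxation.

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
Take $\phi=\phi(T)$ with $T_\beta=\lfloor b\sqrt{2U/3}\rfloor$, so that $\tau_\beta^2=2/3-o(1)$. The profile $2\phi$ is admissible, with all its parameters doubled. Passing from $(\phi,H)$ to $(2\phi,H^{(2)})$ doubles $n$ and halves the probabilities. So it preserves all locations and doubles every $f_j$. Both $\tau_\beta$ and $\xi_\beta$ are therefore multiplied by $\sqrt2$.

If $\xi_\beta(H)\ge2/b$, then block $\beta$ is bad for $H$ on $\phi$, since $\Lambda(\xi,\tau_\beta)\ge\frac12(1-\frac23)=\frac16$ for all $\xi\ge1/b$.

Otherwise, every $\xi$ within $1/b$ of $\sqrt2\,\xi_\beta(H)$ is below $4/b$. For such $\xi$,
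\[
\Lambda(\xi,\sqrt2\,\tau_\beta)\ge\tfrac12\big(\tfrac43-1\big)-o(1)\ge\tfrac17,
\]
so the block is bad for $H^{(2)}$ on $2\phi$. One of the two cases holds in at least $h/2$ blocks, and Lemma~\ref{lem:bad} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $T_{\max}=\lfloor2b\sqrt U\rfloor$. For $T\in\{0,\dots,T_{\max}\}^h$ define $u(T)\in\mathbb R^h$ by
\[
u_\beta(T)=\frac{\sqrt U}{b}\log\frac{f_B(H_{\phi(T)})}{U}.
\]
The quantity $\xi_\beta(H_{\phi(T)})$ is an increasing function of $u_\beta(T)$, and it equals $u_\beta(T)+o(1)$ when $|u_\beta(T)|\le1$. Also, $f_B$ is the fitted count $\widehat\phi_B$ times a constant independent of $T$. Since $\phi_B\ge U$, stability gives
\begin{equation}\label{eq:lip}
\|u(T')-u(T)\|_2^2\le cL/b^2\le1/100
\end{equation}
whenever $T'$ and $T$ differ by one in a single coordinate.

For real $y\in[0,T_{\max}]^h$, obtain a random integer vector $T_y$ by rounding the coordinates independently to adjacent integers, preserving their means. The function $\bar u(y)=\mathbb E\,u(T_y)$ is continuous. Consider the map that replaces each $y_\beta$ by $y_\beta+1/5-\bar u_\beta(y)$, clipped to $[0,T_{\max}]$. By Brouwer's theorem it has a fixed point $y$. Each block then satisfies one of the following:
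\[
\text{(a) }\bar u_\beta(y)=\tfrac15;\qquad
\text{(b) }y_\beta=0,\ \bar u_\beta(y)\ge\tfrac15;\qquad
\text{(c) }y_\beta=T_{\max},\ \bar u_\beta(y)\le\tfrac15 .
\]

The Efron--Stein inequality bounds the variance of a function of independent variables by the sum of its expected variances in the individual variables. Together with \eqref{eq:lip}, it gives $\mathbb E\|u(T_y)-\bar u(y)\|_2^2\le h/400$. Fix an outcome $T$ that meets this bound. At least $3h/4$ blocks satisfy $|u_\beta(T)-\bar u_\beta(y)|\le1/10$. We show that all of them are bad for $H=H_{\phi(T)}$.

Let $\xi$ be within $1/b$ of $\xi_\beta(H)$ and write $\tau=\tau_\beta$. Coordinates of $y$ on the boundary are unchanged by the rounding.
\begin{itemize}
\item In case (a), $0.09\le\xi\le0.31$. If $\tau\le1$, then $2\Lambda\ge1-2\xi\tau\ge0.38$. If $\tau>1$, then $2\Lambda\ge0.69^2$.
\item In case (b), $\tau=0$ and $\xi\ge0.09$, so $2\Lambda\ge1$.
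\item In case (c), $\tau\ge1.9$ and $\xi\le0.31$, so $2\Lambda=1$.
\end{itemize}
In every case $\Lambda\ge1/7$, and Lemma~\ref{lem:bad} applies to $\phi(T)$.
\end{proof}

\appendix
\section{Remaining Proofs from Section~\ref{sec:main}}

\subsection{Choice of Weights and Proof of Lemma~\ref{lem:weights}}\label{app:weights}

Put $\mu_0=0$ and $d_j=-\log K_j$. For $s>0$,
\[
d_j'(s)=2(s-\mu_j)(1+\mu_j/s),\qquad d_j''(s)=2+2\mu_j^2/s^2 .
\]
Since $d_j(\mu_j)=0$, we get $K_j(s)\le e^{-(s-\mu_j)^2}$ for all $s\ge0$. For $s\ge1$ we have $\mu_j/s\le1+|s-\mu_j|$, so $K_j'$ and $K_j''$ are $O\big((1+|s-\mu_j|)^4e^{-(s-\mu_j)^2}\big)$. The centers $\mu_j$ are at least $b$ apart. Hence the sum of $K_j(s)$ over all $j$ with $|s-\mu_j|\ge b/2$ is $o(1)$, uniformly in $h$. For $s\ge1$ the same holds for $|K_j'|$ and $|K_j''|$.

If $j\ge1$ and $|s-\mu_j|\le4b$, then $\mu_j/s=1+O(1/b)$, and so
\begin{equation}\label{eq:local}
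d_j(s)=(2+o(1))(s-\mu_j)^2,\qquad d_j'(s)=(4+o(1))(s-\mu_j),\qquad d_j''(s)=4+o(1).
\end{equation}

Set $z_0=1$ and consider the map on $[1/2,1]^{3h}$ whose $j$th coordinate is
\[
\min_{s\in I_j}\frac{1-\sum_{i\ne j}z_iK_i(s)}{K_j(s)} .
\]
It is continuous. Each coordinate is at least $1-o(1)$, and taking $s=\mu_j$ shows that it is at most $1$. By Brouwer's theorem the map has a fixed point $z$. For these weights, $z_j=1-o(1)$ and $\max_{I_j}G=1$.

On $I_j$, \eqref{eq:local} gives $a_j\ge e^{-1/8}-o(1)\ge1/2$ and
\[
G''=\big((d_j')^2-d_j''\big)a_j+o(1)\le-3e^{-1/8}+o(1)\le-2 .
\]
At the endpoints of $I_j$ we have $G=e^{-1/8}+o(1)<1$. So the maximum is attained at an interior point $\theta_j$, and
\begin{equation}\label{eq:curv}
1-G(s)\ge(s-\theta_j)^2\qquad\text{for }s\in I_j.
\end{equation}

Now let $s$ lie outside all the intervals. If $s\ge1/4$, the nearest center is at distance at least $1/4$ and all others are at distance at least $b/2$. Hence $G(s)\le e^{-1/16}+o(1)\le0.95$. On $[0,1/4]$ each $K_j(s)/s^2$ with $j\ge1$ is increasing. There we get $\sum_{j\ge1}a_j(s)\le16s^2\sum_{j\ge1}a_j(1/4)=o(1)\,s^2$, while $1-a_0(s)\ge s^2/2$. This proves items 1 and 2.

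The first part of item 3 follows from \eqref{eq:local}, since the three distances within a block are $2b$, $b$ and $3b$. Every center outside the block is at distance at least $b^2/2$. These centers contribute $O(e^{-b^4/4})\le X^{-100}$ in total.

Finally, on $I_A$ the ratio $a_B/a_A$ is $X^{-8+o(1)}$ and its logarithmic derivative is $O(b)$. Thus $|a_B-\rho a_A|\le X^{-8+o(1)}|s-\theta_A|$, and \eqref{eq:curv} gives item 4. \qed

\subsection{The Two Explanations and Proof of Lemma~\ref{lem:lower}}\label{app:lower}

Fix a block, and write $T$ and $M$ for $T_\beta$ and $M_\beta$. Let $V=\lfloor Ta_C(\theta_B)\rfloor$, so that $V\le X^{1+o(1)}<W$. Consider the following two integer tables. Their rows are locations and their columns are frequencies; zero rows are omitted from all calculations.
\[
\begin{array}{c|ccc}
\text{Keep}&A&B&C\\\hline
\theta_A&M&U&0\\
\theta_B&0&T&V\\
\theta_C&0&0&W-V
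\end{array}
\qquad\qquad
\begin{array}{c|ccc}
\text{Drop}&A&B&C\\\hline
\theta_A&M&U+T&0\\
\theta_B&0&0&0\\
\theta_C&0&0&W
\end{array}
\]
Both have the required column sums. We claim that
\begin{equation}\label{eq:tables}
J(\text{Keep})=O(1),\qquad J(\text{Drop})\le\tau^2b^2/2+o(b^2).
\end{equation}
Since $G(\theta_j)=1$, only the terms $d(S_{ij},t_ia_j(s_i))$ in \eqref{eq:J} contribute. We bound them row by row, using \eqref{eq:d} and item 3 of Lemma~\ref{lem:weights}.

The row at $\theta_A$ has sum $t=M+U+T'=X^{14+o(1)}$, where $T'=0$ for Keep and $T'=T$ for Drop. The columns other than $A$ and $B$ contribute $tX^{-18+o(1)}=o(1)$. Since $\rho M=U+o(1)$ and $\rho T=o(1)$, we have
\[
ta_B(\theta_A)=\frac{t\rho}{1+\rho}+o(1)=U+o(1),\qquad ta_A(\theta_A)=M+T'+o(1).
\]
Using $T=o(U)$ and $T^2=o(M)$, the row contributes $(1+o(1))T'^2/(2U)+o(1)$.

The row at $\theta_B$ is present only in Keep and only if $T\ge1$. Its sum is $t=T+V$. The columns other than $B$ and $C$ contribute $o(1)$. The number $ta_C(\theta_B)$ lies in $[V,V+2]$, and $ta_B(\theta_B)$ is at least $1/2$ and within $3$ of $T$. So this row contributes $O(1)$.

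The row at $\theta_C$ contributes at most $-W\log a_C(\theta_C)=WX^{-2+o(1)}=o(1)$. This proves \eqref{eq:tables}.

Choose one table in each block, and let $S$ be the combined matrix. Let $q$ have $t_i$ symbols at location $s_i$ for each row $i$, and zeros elsewhere. It uses exactly $\sum_j\phi_j$ symbols. Restrict the sum defining $F(q)$ to the maps that send $S_{ij}$ symbols of row $i$ to frequency $j$. Each row has at most two nonzero entries, and Stirling's formula gives the standard bound
\[
\binom tv\ge\frac1{\sqrt{8v+1}}\cdot\frac{t^t}{v^v(t-v)^{t-v}}\qquad(0\le v\le t).
\]
So $F(q)$ is at least $e^{-J(S)}$ times a factor $(8v+1)^{-1/2}$ for each row. At $\theta_A$ we take $v=U+T'$, which costs $3b^2+o(b^2)$ in the logarithm. At $\theta_B$ we take $v=V$, which costs at most $b^2/2+o(b^2)$. At $\theta_C$ we take $v=0$.

Up to $o(b^2)$, a block thus costs at most $3b^2+b^2/2$ under Keep and $3b^2+\tau^2b^2/2$ under Drop. Choosing the better table in every block and using \eqref{eq:F} with $d\ge0$ proves the first assertion.

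For the second, use Keep in every block and let $\kappa$ be the total probability of the resulting matrix $S$. Divide all its probability values by $\kappa$ to obtain $S^\circ$. This multiplies $g$ by $\kappa^{-n}$, so \eqref{eq:g} gives
\[
\log(C_\phi g(S^\circ))=\log Z+d(n,n\kappa)-J(S)\ge\log Z-O(h).
\]
There are at most $n$ symbols, and their locations are within a factor $3$ of one another. Hence every probability value is at least $1/(9n)$. \qed

\subsection{Arbitrary Distributions and Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Write $f_j=f_j(H_q)$, and let $N_j$ be the number of symbols located in $I_j$. By item 1 of Lemma~\ref{lem:weights}, $N_j\le2f_j$. We first separate the large deviation factor from the fluctuations, and then account for both in each block.

\paragraph{Step 1: tilting.}
Let $v_0=1$. For $j\ge1$ let $v_j$ be $\phi_j/f_j$ clipped to $[1/2,2]$, and put
\[
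\delta_j=\phi_j\log v_j-(v_j-1)f_j .
\]
If $\phi_j/2\le f_j\le2\phi_j$, then $\delta_j=d(\phi_j,f_j)$. Otherwise $\delta_j$ is $f_j/2-\phi_j\log2$ or $\phi_j\log2-f_j$, and in either case $\delta_j\ge\max(\phi_j,f_j)/7$. In particular, we always have $\delta_j\ge0$ and $f_j\le2\phi_j+7\delta_j$.

Let $G_v=\sum_jv_ja_j$. Choose the values $\sigma(x)$ independently, with
\[
\Pr[\sigma(x)=j]=\frac{v_ja_j(s_x)}{G_v(s_x)}\ge\frac{a_j(s_x)}4 .
\]
Then $F(q)=\prod_{j\ge1}v_j^{-\phi_j}\cdot\prod_xG_v(s_x)\cdot\Pr[\sigma\in\Sigma_\phi]$. The inequality $\log G_v\le G_v-1$ now gives
\begin{equation}\label{eq:tilt}
\log F(q)\le-\Delta+\log\Pr[\sigma\in\Sigma_\phi],
\qquad\Delta=\sum_x\big(1-G(s_x)\big)+\sum_{j\ge1}\delta_j .
\end{equation}

\paragraph{Step 2: fluctuations.}
By items 1 and 3 of Lemma~\ref{lem:weights}, there are $\epsilon_1=X^{-8-o(1)}$ and $\epsilon_2=X^{-2-o(1)}$ for which $\sigma$ can be sampled as follows. Each symbol in an interval $I_A$ is marked with probability $\epsilon_1$, and if marked it chooses between $A$ and $B$ of its block with a fair coin. Each symbol in an interval $I_B$ is marked with probability $\epsilon_2$, and if marked it chooses between $B$ and $C$ with a fair coin. Unmarked symbols use the appropriate residual distributions.

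Condition on the marks and on the choices of the unmarked symbols. In each block, the count at $A$ now depends only on the coins from $I_A$, and the count at $C$ only on the coins from $I_B$. These $2h$ counts are independent. A sum of $R$ fair coins takes any given value with probability at most $(R+1)^{-1/2}$. If $R$ is binomial with positive mean, then
\[
\mathbb E(R+1)^{-1/2}\le\big(\mathbb E(R+1)^{-1}\big)^{1/2}\le(\mathbb ER)^{-1/2}.
\]
The numbers of marks in different intervals are independent as well. Writing $\log^+y=\log\max(y,1)$, we obtain
\begin{equation}\label{eq:coins}
\log\Pr[\sigma\in\Sigma_\phi]\le-\sum_\beta Y_\beta,
\qquad Y_\beta=\tfrac12\log^+(\epsilon_1N_A)+\tfrac12\log^+(\epsilon_2N_B).
\end{equation}

\paragraph{Step 3: dividing $\Delta$ among the blocks.}
Say that a symbol is \emph{in} a block if it is located in one of the three intervals of that block. Define
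\[
E_\beta=\sum_{x\text{ not in }\beta}(a_A+a_B+a_C)(s_x),
\qquad
\Delta_\beta=\sum_{x\text{ in }\beta}\big(1-G(s_x)\big)+\delta_A+\delta_B+\delta_C+\frac{E_\beta}{20}.
\]
A symbol in no block contributes at most $20(1-G(s_x))$ to $\sum_\beta E_\beta$, by item 2 of Lemma~\ref{lem:weights}. Any other symbol contributes at most $X^{-100}$, by item 3. The number of symbols of the second kind is
\[
\sum_jN_j\le4\sum_j\phi_j+14\Delta\le hX^{15}+14\Delta.
\]
Hence $\sum_\beta\Delta_\beta\le(1+o(1))\Delta+o(h)$, and therefore
\[
\Delta\ge\sum_\beta\min\{\Delta_\beta,4b^2\}-o(b^2h).
\]
By \eqref{eq:tilt} and \eqref{eq:coins}, it remains to show in each block that
\begin{equation}\label{eq:block}
\min\{\Delta_\beta,4b^2\}+Y_\beta\ge3b^2+\frac{b^2}2\min\big\{(\xi_\beta-\tau_\beta)^2+\mathbf 1[\xi_\beta\ge1/b],\,2\big\}-o(b^2).
\end{equation}

\paragraph{Step 4: one block.}
If $\Delta_\beta\ge4b^2$, then \eqref{eq:block} is immediate. Assume that $\Delta_\beta<4b^2$, so that $E_\beta\le80b^2$. For $j\in\{A,B,C\}$ we have $\delta_j<4b^2<\phi_j/7$. By Step 1 and \eqref{eq:d},
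\[
\delta_j=d(\phi_j,f_j),\qquad f_j=\phi_j+O\big(b\sqrt{\phi_j}\big),\qquad N_j\le4\phi_j .
\]
We obtain the three terms of \eqref{eq:block} in turn.

First, $f_B-\phi_B=(\xi_\beta-\tau_\beta)b\sqrt U$, and both $f_B$ and $\phi_B$ are $(1+o(1))U$. So \eqref{eq:d} gives
\[
\Delta_\beta\ge\delta_B\ge\tfrac12b^2(\xi_\beta-\tau_\beta)^2-o(b^2).
\]

Second, $a_A\le1$ implies $N_A\ge f_A-N_B-N_C-E_\beta\ge M_\beta/2$. Hence $\frac12\log^+(\epsilon_1N_A)\ge3b^2-o(b^2)$.

Third, the symbols in $I_A$ cannot supply an excess at $B$. By item 4 of Lemma~\ref{lem:weights} and the Cauchy--Schwarz inequality,
\[
\sum_{x:\,s_x\in I_A}a_B(s_x)\le\rho f_A+X^{-8+o(1)}\sqrt{4b^2N_A}\le\rho M_\beta+X^{-1+o(1)}=U+o(1).
\]
Since $a_B\le1$, it follows that
\[
N_B\ge f_B-U-o(1)-N_C-E_\beta\ge\xi_\beta b\sqrt U-O(X^{3/2}).
\]
If $\xi_\beta\ge1/b$, then $N_B\ge X^3/2$, and so $\frac12\log^+(\epsilon_2N_B)\ge b^2/2-o(b^2)$. Adding the three estimates proves \eqref{eq:block}. \qed

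\subsection{Proof of Corollary~\ref{cor:algs}}\label{app:algs}

In each case we show that the distribution is an $O(k)$-rounding of the histogram of a solution with gap $O(k)$. For large $C_0$ these two quantities are at most $\Gamma$ and $ckL$, so Theorem~\ref{thm:relax} applies.

\paragraph{The algorithm of \cite{ACSS20}:}
On our profile it uses a geometric grid from $(1+\alpha)/(2n^2)$ to $1$, with consecutive ratios at most $1+\alpha$, where $\alpha=3h\log n/n$. The probability values of $S^\circ$ lie within this range.

Split each row of $S^\circ$ into two proportional parts, and move them to the two neighboring grid points so that the mean probability is preserved. The result is feasible. Each probability is multiplied by a factor $1+u$, where $|u|\le\alpha$ and $u$ has mean zero over the two parts. Since $\log(1+u)\ge u-u^2$, the objective $\log g$ drops by at most $\alpha^2n$. This is $o(1)$, because $n\ge h^3$. Merging rows at the same grid point does not decrease the objective. So the optimum over the grid has gap $O(h)$.

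Sparsification does not decrease the objective either \cite[Lemma 4.3]{ACSS20}. Its output $S$ therefore has gap $O(h)$, and \eqref{eq:gap} gives $1-\kappa(S)=O(h/n)\le n^{-1/2}$.

The remaining steps remove a total of $O(k)$ from the entries of $S$. They put the amount removed from each column in a new row, at the average probability of what was removed \cite[Theorem 4.4, Lemma 4.5 and Appendix A.3]{ACSS20}. This changes the histogram by $O(k)$ and preserves the total probability. The normalized output is thus an $O(k)$-rounding of $H_S$.

\paragraph{The Bethe and Sinkhorn approximations:}
Let $\phi_0=|\D|-\sum_{j\ge1}\phi_j$, and omit column $0$ if $\phi_0=0$. By concavity, the maximum in \eqref{eq:bethe} is attained at a matrix whose columns agree within each frequency. That is, $Q_{xy}=S_{xj}/\phi_j$ when $\sigma(y)=j$, where $S$ has unit row sums and column sums $\phi_j$. Give row $x$ the probability value $p_x$. Rows with $p_x=0$ must be supported on column $0$, and they contribute nothing to $\log g$.

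The first part of \eqref{eq:bethe} then equals $\log g(S)+\sum_{j\ge0}\phi_j\log\phi_j$. For the second part, note that $-y\le(1-y)\log(1-y)\le-y+y^2$ on $[0,1]$, and that
\[
\sum_{x,y}Q_{xy}=|\D|,\qquad\sum_{x,y}Q_{xy}^2=\sum_j\frac1{\phi_j}\sum_xS_{xj}^2\le k+1 .
\]
So, up to a constant independent of $p$ and an error in $[0,k+1]$, the value of \eqref{eq:bethe} is the maximum of $\log g(S)$ over these matrices $S$.

Splitting $S^\circ$ into proportional unit rows gives one such pair $(p,S)$, with gap $O(h)$. Hence every maximizer $p$ of \eqref{eq:bethe} has $H_p=H_S$ for a feasible $S$ with gap $O(k)$. Taking $q=p$ shows that $p$ is a rounding of $H_S$. \qed

\section{Stability of the NPMLE}\label{app:npmle}

Here we verify the comparison made before Theorem~\ref{thm:stable}. It is not used in the lower bounds. In terms of the Poisson means $\lambda=nr$, the NPMLE is a nonnegative measure $\nu$ that maximizes
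\[
\sum_j\phi_j\log\int e^{-\lambda}\frac{\lambda^{m_j}}{m_j!}\,d\nu(\lambda)-R(\nu),
\qquad R(\nu)=\int(1-e^{-\lambda})\,d\nu(\lambda).
\]
Let $\phi'$ be obtained from $\phi$ by increasing $\phi_i$ by one, and suppose that maximizers $\nu$ and $\nu'$ exist. Put $y_j=\widehat{\phi'}_j/\widehat\phi_j$. The derivative of each objective at its maximizer, in the direction of the other maximizer, is nonpositive. Hence
\[
\sum_j\phi_j(y_j-1)\le R(\nu')-R(\nu),\qquad\sum_j\phi_j'(1/y_j-1)\le R(\nu)-R(\nu').
\]
Adding these gives $\sum_j\phi_j(y_j+1/y_j-2)\le1-1/y_i\le1$. Since $\log^2y\le y+1/y-2$, inequality \eqref{eq:stable} holds with $\eta=1$.

\end{document}
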